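# Computing Rate-Distortion and Distortion-Rate Functions of Finite Sources under Squared Error in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms of Blahut-Arimoto type require a finite reproduction alphabet. Under squared error the reproduction ranges over $\mathbb R^d$, and a grid on this space has size exponential in $d$. In this paper, we show that this exponential dependence can be removed for every source with $M$ letters. We give a deterministic algorithm that computes the entire rate-distortion curve, with test channels, to within $\varepsilon$ in rate. Its running time is $M^{O(\log\log M)}$ times a polynomial in $1/\varepsilon$ and the input length. If the distortion may also be exceeded by a fixed factor $1+\delta$, the running time is polynomial. We further prove that the order $\log\log M$ of the exponent is optimal under the Exponential Time Hypothesis, already for $d\le\log M$. The main step is a global search for the mode of a Gaussian mixture, which halves the squared distance to the mode at polynomial cost. The same tight bound holds for nonparametric maximum likelihood estimation of Gaussian location mixtures with identity covariance.

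## 1 Introduction

Rate-distortion (RD) theory [1, 2] supplies the benchmark against which lossy compressors are measured. With the spread of learned compression, there is a demand for this benchmark on data such as images, where a source is a large collection of points in a space of high dimension [3, 4, 5].

Let $X$ take the values $x_1,\dots,x_M\in\mathbb R^d$ with probabilities $p_1,\dots,p_M$. Under squared error, its RD function and its distortion-rate (DR) function are

$$
R(D)=\inf_{\mathbb E|X-Y|^2\le D} I(X;Y),\qquad D(R)=\inf_{I(X;Y)\le R}\mathbb E|X-Y|^2 . \tag{1.1}
$$

The reproduction $Y$ may take any value in $\mathbb R^d$.

When $Y$ is confined to $N$ given letters, (1.1) is a finite convex program, classically solved by the Blahut-Arimoto (BA) algorithm [6, 7]. The constrained BA (CBA) algorithm of Chen et al. [8] handles a prescribed distortion or rate directly, with a stated cost of $O\big(\frac{MN\log N}{\varepsilon}(1+\log|\log\varepsilon|)\big)$ operations. The difficulty lies in choosing the letters. For a uniform grid, the analysis in [9] gives a cost proportional to $\varepsilon^{-(d+1)}$, up to logarithms. The mapping approach [10] and the neural and particle methods [3, 4, 5] optimize the letters instead. They face a nonconvex problem and do not guarantee a global optimum.

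One might expect this obstacle to be intrinsic. The related problem of designing an optimal fixed-rate quantizer, known as $k$-means, is NP-hard to approximate within some constant factor [11]. We show that (1.1) behaves differently. With $\ell$ denoting the input length, our results are the following.

- The whole RD curve can be computed to within $\varepsilon$ in time $M^{O(\log\log M)}\,\mathrm{poly}(\ell/\varepsilon)$, in any dimension.
- If the distortion may be exceeded by a factor $1+\delta$, where $\varepsilon\le\delta\le1/2$, then time $(M/\varepsilon)^{O(\log(1/\delta))}\,\mathrm{poly}(\ell)$ suffices. This is polynomial for fixed $\delta$.
- A single value $R(D)$ can be computed to polynomially many digits in quasi-polynomial time.
- Under the Exponential Time Hypothesis (ETH), time $M^{\Omega(\log\log M)}$ is necessary, even for accuracy $\exp(-(\log M)^\alpha)$ with any fixed $\alpha\in(0,1)$.

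The algorithm adds one letter at a time, and the best letter to add is the global mode of a Gaussian mixture centered at the source letters. At this mode, the posterior distribution of the source is sub-Gaussian and has total variance at most $2\log M$. These two facts allow us to replace a guess for the mode by polynomially many guesses, one of which obeys half the previous bound on the squared distance. After $O(\log\log M)$ rounds, the remaining nonconvexity is confined to $O(\log M)$ directions, where it can be treated algebraically.

The closest earlier work known to us is that of Lee, Li and Musco [12] on the mode of a kernel density estimate; see also [13]. They solve the low-dimensional problem through polynomial inequalities, an idea that we use in our last step. In high dimension they project to a dimension polynomial in $\log M$ and $1/\varepsilon$, and their running time is exponential in that dimension. Another route is the sampling lemma of Inaba, Katoh and Imai [14]. Using all averages of $\lceil1/\delta\rceil$ source letters as the alphabet, it gives time $M^{O(1/\delta)}$ for relative distortion error $\delta$, and $M^{O((\log M)/\varepsilon)}$ for rate error $\varepsilon$. We reduce these exponents to $O(\log(1/\delta))$ and $O(\log\log M)$. We know of no earlier superpolynomial lower bound for (1.1).

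Section 2 describes the algorithm, and Section 3 establishes its accuracy and running time. Section 4 contains the lower bound and a discussion. Section 5 concludes the paper.

## 2 Grid-Free Algorithm

Throughout, $M\ge3$, the letters $x_i$ are distinct, the $p_i$ are positive, and all input data are rational. The total bit length of the input is $\ell\ge Md$. Time is measured in bit operations, and logarithms are natural unless a base is shown.

For a multiplier $\lambda\ge0$, let

$$F(\lambda)=\inf_{P_{Y|X}}\big\{I(X;Y)+\lambda\,\mathbb E|X-Y|^2\big\}.$$

We recall its standard variational form [2, 6]. For a probability measure $\nu$ on $\mathbb R^d$, put $z_i=\int e^{-\lambda|x_i-y|^2}\nu(dy)$. The *Gibbs channel* $w(dy|x_i)=e^{-\lambda|x_i-y|^2}\nu(dy)/z_i$ minimizes $\mathbb E\,D_{KL}(w(\cdot|X)\|\nu)+\lambda\mathbb E|X-Y|^2$, and the minimum is $-\sum_ip_i\log z_i$. Since $I(X;Y)$ is the minimum of the first term over $\nu$, the Gibbs channel has Lagrangian at most $-\sum_ip_i\log z_i$, and

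$$F(\lambda)=\inf_\nu\Big\{-\sum_ip_i\log z_i\Big\}. \tag{2.1}$$

For nonnegative weights $v$, define

$$h_{v,\lambda}(y)=\sum_iv_ie^{-\lambda|x_i-y|^2},\qquad h^*_{v,\lambda}=\max_yh_{v,\lambda}(y).$$

Jensen's inequality gives $\sum_ip_i\log(v_iz_i/p_i)\le\log\sum_iv_iz_i\le\log h^*_{v,\lambda}$. Hence

$$F(\lambda)\ge\sum_ip_i\log\frac{v_i}{p_i}-\log h^*_{v,\lambda}. \tag{2.2}$$

A *mode search with tolerance $(\delta,\eta)$* is the task of finding $y$ such that

$$h_{v,\lambda/(1+\delta)}(y)\ge e^{-\eta}h^*_{v,\lambda}. \tag{2.3}$$

The output of our algorithm is a finite list of channels, with rates $I_j$ and distortions $D_j$. Let $\widehat R(D)$ be the minimum of $\sum_j\theta_jI_j$ over probability vectors $\theta$ with $\sum_j\theta_jD_j\le D$. Convexity of mutual information in the channel gives $R\le\widehat R$.

**Definition 2.1.** The list is a *$(\delta,\varepsilon)$-approximation* of the RD curve if $\widehat R((1+\delta)D)\le R(D)+\varepsilon$ for every $D\ge0$.

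Such a list serves both problems in (1.1). For a target $D$, a mixture of its channels has rate at most $R(D)+\varepsilon$ and distortion at most $(1+\delta)D$. For a target $R$, a mixture has rate at most $R+\varepsilon$ and distortion at most $(1+\delta)D(R)$. The value $\delta=0$ is allowed.

### 2.1 Generating the reproduction alphabet

The outer loop is the classical vertex direction method [15, 16], run for a geometric sequence of multipliers. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest distances between source letters, and let $\mathbf 1_y$ denote the unit mass at $y$.

> **Algorithm 1: Grid-free computation of the RD curve**
>
> **Input:** the source and the tolerances $\delta,\varepsilon$.
>
> 1. Set $\eta=\varepsilon/\lceil3+\log M\rceil$ and $\theta=\eta^3/M^2$. Start the list with the channels $Y=X$ and $Y=x_1$.
> 2. For $\lambda=\lambda_j:=(1+\eta)^j\eta/d_{\max}^2$, $j=0,1,\dots$, up to a value exceeding $4\log(M/\eta)/d_{\min}^2$, perform steps 3 and 4.
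> 3. Set $\nu=0$ and repeat $\lceil\theta^{-1}\log(2\eta^{-1}\log(M/\eta))\rceil$ times:
>    - $z_i\leftarrow\int e^{-\lambda|x_i-y|^2/(1+\delta)}\nu(dy)$ and $v_i\leftarrow p_i/(z_i+\eta/M)$;
>    - find $y$ satisfying (2.3) by Algorithm 2;
>    - $\nu\leftarrow(1-\theta)\nu+\theta\mathbf 1_y$.
> 4. Normalize $\nu+\frac\eta M\sum_i\mathbf 1_{x_i}$, and append its Gibbs channel with multiplier $\lambda/(1+\delta)$.

**Remark 2.2.** Exponentials and logarithms are evaluated to polynomially many bits. Rounding $v$ with relative error $\eta$ changes (2.3) by a factor $e^{O(\eta)}$. Each output channel can likewise be rounded so that its Lagrangian changes by at most $\eta$. These errors are absorbed by dividing $\eta$ by a constant, and we suppress them. The precision needed within the mode search is addressed in the proofs.

### 2.2 Searching for the next letter

Fix $\lambda>0$ and $v\ne0$. We discard zero weights and multiply the inner product of $\mathbb R^d$ by $2\lambda$, which keeps all inner products rational. We also scale $v$ so that $\max_iv_i=1$. In this subsection and in Sections 3.1 and 3.2, therefore,

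$$h(y)=\sum_iv_ie^{-|x_i-y|^2/2},\qquad 1\le h^*\le M.$$

The posterior distribution at $y$ and its mean are

$$Q_y(x_i)=\frac{v_ie^{-|x_i-y|^2/2}}{h(y)},\qquad T(y)=\mathbb E_{Q_y}X.$$

The map $T$ is the mean-shift map [17]. The search uses two operations and a parameter $\zeta\in(0,1]$.

**(i) Refine$(y,\tau)$: list representatives of the mean of $8\tau$ samples from $Q_y$.**

Set $t=8\tau$, $\beta=32\tau$ and $K=\lceil(4te^8M^{16}/\zeta)^2\rceil$. Start with $\mu_0=\mathbf 1_0$. For $j=1,\dots,t$, convolve $\mu_{j-1}$ with the law of $X/t$ under $Q_y$. Reduce the result to a uniform distribution $\mu_j$ on $K$ points by Lemma 3.7 below, with parameter $\beta$. Return the support of $\mu_t$.

**(ii) Polish$(y_0)$: optimize over the directions of large posterior variance.**

Set $\rho=10^{-6}$ and $r=\rho/(200\lceil\log M\rceil)$. Compute a rational symmetric operator $\widehat\Sigma$ within operator norm $1/40$ of the covariance of $Q_{y_0}$. Diagonalize the quadratic form $|w|^2/4-\langle w,\widehat\Sigma w\rangle$ by symmetric Gaussian elimination. Let $W$ be the span of the resulting basis vectors on which the form is nonnegative, and let $\Pi$ be the orthogonal projection onto $W$.

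If $k=\dim W^\perp$ exceeds $16\log M$, return $y_0$. Otherwise, take a rational orthogonal basis $e_1,\dots,e_k$ of $W^\perp$ with norms in $[1/2,1]$. For $s\in[-1,1]^k$, define

$$
a(s)=(I-\Pi)y_0+r\sum_{j=1}^ks_je_j,\qquad y^{(0)}(s)=a(s)+\Pi y_0,\qquad y^{(n+1)}(s)=a(s)+\Pi T\big(y^{(n)}(s)\big). \tag{2.4}
$$

Put $n_0=\lceil\log_2(1/\eta)\rceil$ and $G(s)=h(y^{(n_0)}(s))$. Interpolate $G$ by a polynomial and find an approximate maximizer $\hat s$ of that polynomial, as specified in the proof of Lemma 3.10. Return $y^{(n_0)}(\hat s)$.

> **Algorithm 2: Mode search**
>
> 1. If $\delta>0$, set $\zeta=\eta$ and $J=\lceil\log_2(1/\delta)\rceil$. If $\delta=0$, set $\zeta=1$ and take the least $J$ with $2^J\ge4(2\lceil\log M\rceil+1)/r^2$.
> 2. Set $\mathcal C_0=\{x_1,\dots,x_M\}$.
> 3. For $j=0,\dots,J-1$, set $\mathcal C_{j+1}=\bigcup_{y\in\mathcal C_j}\mathrm{Refine}(y,2^j)$.
> 4. If $\delta=0$, replace each $y\in\mathcal C_J$ by $\mathrm{Polish}(y)$.
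> 5. Evaluate the left side of (2.3) to within $\eta$ at each candidate, and return the best one.

The analysis gives a factor $1-O(\eta)$ in (2.3). To obtain $e^{-\eta}$, Algorithm 2 is run with $\eta$ divided by an absolute constant.

## 3 Convergence and Complexity Analysis

We first state the upper bounds. All algorithms are deterministic, $0<\varepsilon,\eta\le1/2$, and the implied constants are absolute. In particular, the dimension enters only through $\ell$.

**Theorem 3.1.** With $\delta=0$, Algorithm 1 computes a list of channels satisfying

$$R(D)\le\widehat R(D)\le R(D)+\varepsilon\qquad\text{for all }D\ge0$$

in time $M^{O(\log\log M)}\,\mathrm{poly}(\ell/\varepsilon)$.

**Theorem 3.2.** For $\varepsilon\le\delta\le1/2$, Algorithm 1 computes a $(\delta,\varepsilon)$-approximation of the RD curve in time $(M/\varepsilon)^{O(\log(1/\delta))}\,\mathrm{poly}(\ell)$.

**Theorem 3.3.** For a given $D>0$, the value $R(D)$ can be computed to within $\varepsilon$ in time $(\ell+\log(1/\varepsilon))^{O(\log M)}$.

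All three rest on the following result.

**Theorem 3.4.** Algorithm 2 performs a mode search

- with tolerance $(\delta,\eta)$, for $\eta\le\delta\le1/2$, in time $(M/\eta)^{O(\log(1/\delta))}\,\mathrm{poly}(\ell)$;
- with tolerance $(0,\eta)$ in time $(\log(M/\eta))^{O(\log M)}\,\mathrm{poly}(\ell)$.

**Remark 3.5.** Since $R$ is convex and $R(0)=H(X)$, Theorem 3.2 also gives $\widehat R(D)\le R(D)+\delta H(X)+\varepsilon$. Thus $R(D)$ can be computed to within any fixed fraction of $\log M$ in polynomial time. Theorem 3.3 shows that computing $R(D)$ with exponentially small error is not NP-hard, unless all of NP can be solved in quasi-polynomial time.

### 3.1 Analysis of the refinement step

Let $y^*$ be a global maximizer of $h$, and write $Q=Q_{y^*}$ and $V=\mathbb E_Q|X-y^*|^2$. We begin with the consequences of global optimality.

**Lemma 3.6.** We have $\mathbb E_QX=y^*$ and $V\le2\log M$. Moreover, for all $u\in\mathbb R^d$,

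$$Z(u):=\mathbb E_Qe^{\langle u,X-y^*\rangle}\le e^{|u|^2/2},\qquad D_{KL}(Q\|Q_{y^*+u})\le\frac{|u|^2}2 .$$

*Proof.* The first claim is $\nabla h(y^*)=0$. Expanding the squares gives

$$h(y^*+u)=h^*e^{-\langle u,u\rangle/2}Z(u), \tag{3.1}$$

so $h\le h^*$ yields the bound on $Z$. Since $Q_{y^*+u}(x)=Q(x)e^{\langle u,x-y^*\rangle}/Z(u)$, the divergence equals $\log Z(u)$.

Finally, $v_i\le h(x_i)\le h^*$ implies $Q(x_i)\le e^{-|x_i-y^*|^2/2}$. Taking logarithms and averaging under $Q$ shows that $V/2$ is at most the entropy of $Q$, which is at most $\log M$. ∎

The next lemma is a form of kernel herding [18]. For a finite signed measure $\mu$, put

$$\|\mu\|_\beta=\sup_y\Big|\int e^{-\beta|s-y|^2}\mu(ds)\Big|.$$

Convolution with a probability measure does not increase this norm.

**Lemma 3.7.** Given a finitely supported probability measure $\mu$ and an integer $K$, one can select $K$ support points, with repetition, whose uniform distribution $\mu'$ satisfies $\|\mu-\mu'\|_\beta\le2/\sqrt K$. The time is polynomial in $K$ and the input length.

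*Proof.* The Gaussian kernel is positive definite, so $e^{-\beta|s-y|^2}=\langle\Phi(s),\Phi(y)\rangle$ for unit vectors $\Phi(s)$ in a Hilbert space. Put $\bar\Phi=\int\Phi\,d\mu$. Since the kernel is positive, $\|\Phi(s)-\bar\Phi\|^2\le2$.

Having chosen $s_1,\dots,s_j$, let $E_j=\sum_{l\le j}(\Phi(s_l)-\bar\Phi)$. The quantity $\langle E_j,\Phi(s)-\bar\Phi\rangle$ is a finite combination of kernel values and has mean zero under $\mu$. Evaluating it to within $1/2$ on the support, we find $s_{j+1}$ at which it is at most $1$. Then $\|E_{j+1}\|^2\le\|E_j\|^2+4$, and so $\|\mu-\mu'\|_\beta\le\|E_K\|/K\le2/\sqrt K$. ∎

We now prove the halving property. Samples from $Q$ would locate $y^*$, but $Q$ is unknown. The number of samples needed is inversely proportional to the squared error, whereas the divergence per sample from $Q_y$ is proportional to it. The total cost of changing the measure is therefore $O(\log M)$ at every scale.

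**Lemma 3.8.** Put $V_+=V+\zeta$. If $|y-y^*|^2\le V_+/\tau$, then $\mathrm{Refine}(y,\tau)$ contains a point $s$ with $|s-y^*|^2\le V_+/(2\tau)$.

*Proof.* Let $S$ be the mean of $t$ independent samples. By Jensen's inequality and Lemma 3.6,

$$
\begin{aligned}
\log\mathbb E_{Q_y^{\otimes t}}e^{-\beta|S-y^*|^2}
&\ge-tD_{KL}(Q\|Q_y)-\beta\,\mathbb E_{Q^{\otimes t}}|S-y^*|^2\\
&\ge-\frac{tV_+}{2\tau}-\frac{\beta V}t\ \ge\ -8V_+ .
\end{aligned}
$$

By Lemma 3.7 and induction, the distance in $\|\cdot\|_\beta$ between $\mu_t$ and the law of $S$ under $Q_y^{\otimes t}$ is at most

$$\frac{2t}{\sqrt K}\le\frac{\zeta}{2e^8M^{16}}\le e^{-8V_+}\big(1-e^{-8V_+}\big),$$

where we used $\zeta\le V_+\le2\log M+1$. Consequently $\int e^{-\beta|s-y^*|^2}\mu_t(ds)\ge e^{-16V_+}$. Some support point then satisfies $|s-y^*|^2\le16V_+/\beta=V_+/(2\tau)$. ∎

Some source letter has $|x_i-y^*|^2\le V$. By induction, there is a point

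$$y_0\in\mathcal C_J\quad\text{with}\quad|y_0-y^*|^2\le2^{-J}(V+\zeta). \tag{3.2}$$

Each candidate is an average of at most $2^{J+2}$ source letters. Hence $\mathcal C_J$ is computed in time $(2^JM/\zeta)^{O(J)}\,\mathrm{poly}(\ell)$.

*Proof of Theorem 3.4 for $\delta>0$.* By (3.2),

$$\mathbb E_Q|X-y_0|^2=V+|y_0-y^*|^2\le(1+\delta)V+\eta.$$

The left side of (2.3) at $y_0$, divided by $h^*$, equals

$$\mathbb E_Q\exp\Big(\frac{|X-y^*|^2}2-\frac{|X-y_0|^2}{2(1+\delta)}\Big).$$

By Jensen's inequality this is at least $e^{-\eta/2}$. The time bound follows from $2^J\le2/\delta\le2/\eta$. ∎

### 3.2 Analysis of the local step

We extend the inner product bilinearly to $\mathbb C^d$ and write $|\cdot|$ for the Hermitian norm. Then $h$ and $Z$ are entire, and (3.1) remains valid.

**Lemma 3.9.** On the complex ball $|u|\le\rho$, the function $\log Z$ is holomorphic, $|h(y^*+u)|\le2M$, and $T(y^*+u)=y^*+\nabla\log Z(u)$. For $u,u'$ in this ball, the Hessian $\Sigma=\nabla^2\log Z$ satisfies

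$$\|\Sigma(u)-\Sigma(u')\|\le\tfrac1{10},\qquad\|\Sigma(u)\|\le2 .$$

*Proof.* On the complex unit ball, $|Z(u)|\le Z(\operatorname{Re}u)\le e^{1/2}$. Since $Z(0)=1$, the Schwarz lemma on complex lines gives $|Z(u)-1|\le3|u|$. Thus $\log Z$ is holomorphic and bounded by $1$ for $|u|\le1/6$. The claims on $h$ and $T$ follow from (3.1).

Take $|u|\le1/12$ and unit vectors $w_1,w_2,w_3$. Apply Cauchy's estimate to $\log Z(u+c_1w_1+c_2w_2+c_3w_3)$ on the polydisc $|c_j|\le1/36$. It bounds the third derivative in these directions by $36^3$. Hence $\|\Sigma(u)-\Sigma(u')\|\le36^3\cdot2\rho\le1/10$. Finally, $Z(u)\le e^{|u|^2/2}$ for real $u$ implies $\|\Sigma(0)\|\le1$. ∎

**Lemma 3.10.** For every candidate $y_0$, $\mathrm{Polish}(y_0)$ runs in time $(\log(M/\eta))^{O(\log M)}\,\mathrm{poly}(\ell)$. If $|y_0-y^*|\le r/2$, it returns a point $y$ with $h(y)\ge(1-O(\eta))h^*$.

*Proof.* Assume first that $|y_0-y^*|\le r/2$.

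*The subspace.* The covariance of $Q_{y_0}$ is $\Sigma(y_0-y^*)$. Lemma 3.9 therefore gives $\|\Sigma(u)-\widehat\Sigma\|\le1/8$ for $|u|\le\rho$. By Sylvester's law of inertia, $k$ is the number of eigenvalues of $\widehat\Sigma$ above $1/4$. This is at most the number of eigenvalues of $\Sigma(0)$ above $1/8$. Since $\Sigma(0)$ is positive semidefinite with trace $V$, we obtain

$$k\le8V\le16\log M.$$

On $W$ we have $-|w|^2/40\le\langle w,\widehat\Sigma w\rangle\le|w|^2/4$. Thus $\|\Pi\Sigma(u)\Pi\|\le1/2$ for $|u|\le\rho$.

*The iteration.* There is $s^*\in[-1,1]^k$ with $a(s^*)=(I-\Pi)y^*$. For complex $s$ with all $|s_j|\le5$,

$$|a(s)-a(s^*)|\le6r\sqrt k<\rho/8.$$

Put $u_n=y^{(n)}(s)-y^*$ and $b_n=|\Pi u_n|$. The component of $u_n$ in $W^\perp$ is $a(s)-a(s^*)$. As long as $|u_n|\le\rho$, we have $\Pi u_{n+1}=\int_0^1\Pi\Sigma(cu_n)u_n\,dc$, and hence

$$b_{n+1}\le\tfrac12b_n+2|a(s)-a(s^*)|.$$

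Since $b_0\le\rho/2$, induction gives $b_n\le\rho/2$ and $|u_n|<\rho$ for all $n$. It follows that $G$ is holomorphic near the closed polydisc of radius $5$, with $|G|\le2M$ there.

At $s=s^*$ the recursion gives $|u_n|\le2^{-n}$. By Jensen's inequality, $Z\ge1$ on $\mathbb R^d$. Hence (3.1) yields $G(s^*)\ge(1-\eta)h^*$. If $k=0$, this proves the accuracy claim.

*Interpolation.* Take $\Delta+1$ equally spaced nodes in $[-1,1]$, and let $\omega$ be the monic polynomial with these roots. Let $\widetilde G$ be the tensor product interpolant of $G$. In one variable, the interpolant of $s\mapsto1/(z-s)$ is

$$\frac{1-\omega(s)/\omega(z)}{z-s}.$$

For $s\in[-1,1]$ and $|z|=5$, we have $|\omega(s)/\omega(z)|\le2^{-\Delta-1}$. Inserting this into Cauchy's formula in each variable gives

$$\sup_{[-1,1]^k}|G-\widetilde G|\le2M(5/4)^k\big((1+2^{-\Delta-1})^k-1\big).$$

The right side is at most $\eta/2$ for some $\Delta=O(\log(M/\eta))$.

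Each one-variable Lagrange basis polynomial is bounded by $\Delta^\Delta$ on $[-1,1]$. Computing the node values to $\mathrm{poly}(k\Delta)$ bits therefore gives a rational polynomial, again denoted by $\widetilde G$, within $\eta$ of $G$. Each node value takes polynomial time. Indeed, the Jacobian of $T$ on $\mathbb R^d$ is a posterior covariance, so each step of (2.4) amplifies errors by at most $2^{\mathrm{poly}(\ell)}$.

*Maximization.* Renegar [19, Theorem 1.1] showed that the real feasibility of $q$ polynomial inequalities of degree at most $\Delta'$ in $k$ variables, with $B$-bit integer coefficients, can be decided in time $(q\Delta')^{O(k)}\,\mathrm{poly}(B)$. We apply this to $\widetilde G(s)\ge c$ together with $2k$ box constraints.

Bisection on $c$ finds a feasible level within $\eta$ of $\max\widetilde G$. Bisection on the coordinates then finds a box of side $\eta/(kM)$ containing a point that attains this level. Let $\hat s$ be its center. The partial derivatives of $G$ on the cube are at most $M$ in modulus by Cauchy's estimate. Therefore

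$$G(\hat s)\ge G(s^*)-4\eta\ge(1-5\eta)h^*.$$

Since $h$ is $M$-Lipschitz, the output can be rounded with a further loss of $\eta$.

The total time is $(k^2\Delta)^{O(k)}\,\mathrm{poly}(\ell)$, with $k\le16\log M$. For any other candidate, the same computations take the same time or are cut short by the test on $k$. ∎

*Proof of Theorem 3.4 for $\delta=0$.* Here $2^J=O(\log^3M)$, so $\mathcal C_J$ has $M^{O(\log\log M)}=(\log M)^{O(\log M)}$ points. By (3.2), one of them is within $r/2$ of $y^*$. Lemma 3.10 completes the proof. ∎

### 3.3 Analysis for the RD and DR functions

We return to the original inner product and first treat a single multiplier.

**Lemma 3.11.** Let $\nu'$ be the normalized measure in step 4 of Algorithm 1, and put $\lambda'=\lambda/(1+\delta)$. Then

$$-\sum_ip_i\log\int e^{-\lambda'|x_i-y|^2}\nu'(dy)\le F(\lambda)+3\eta.$$

*Proof.* Put $\Psi(z)=\sum_ip_i\log(z_i+\eta/M)$ and $\mathcal E(z)=-F(\lambda)-\Psi(z)$. The weights in step 3 are $v=\nabla\Psi(z)$. They satisfy $\sum_iv_iz_i\le1$, and (2.2) gives $\mathcal E(z)\le\log h^*_{v,\lambda}$.

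Let $y$ be the point found, and put $a_i=e^{-\lambda'|x_i-y|^2}$. By (2.3),

$$\langle v,a-z\rangle\ge e^{-\eta}h^*_{v,\lambda}-1\ge\log h^*_{v,\lambda}-\eta\ge\mathcal E(z)-\eta.$$

Both $a$ and $z$ lie in $[0,1]^M$, so the second derivative of $\Psi$ along the segment between them is at least $-M^2/\eta^2$. With $\theta=\eta^3/M^2$, it follows that

$$\mathcal E\big((1-\theta)z+\theta a\big)\le(1-\theta)\mathcal E(z)+\tfrac32\theta\eta.$$

Since $\mathcal E(0)\le\log(M/\eta)$, the last iterate has $\mathcal E(z)\le2\eta$. The $i$th integral in the statement is at least $(z_i+\eta/M)/(1+\eta)$, which proves the claim. ∎

*Proof of Theorems 3.1 and 3.2.* Let $\widehat F(\lambda)=\min_j(I_j+\lambda D_j)$ over the output list. This function is concave and nondecreasing, with $\widehat F(0)=0$ and $\widehat F\le H(X)\le\log M$. We claim that

$$\widehat F\big(\lambda/(1+\delta)\big)\le F(\lambda)+\varepsilon\qquad\text{for all }\lambda\ge0. \tag{3.3}$$

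If $\lambda\le\lambda_0$, the constant channel bounds the left side by $\eta$.

If $\lambda_j\le\lambda\le\lambda_{j+1}$, concavity, Lemma 3.11 and the monotonicity of $F$ give

$$\widehat F\Big(\frac\lambda{1+\delta}\Big)\le(1+\eta)\widehat F\Big(\frac{\lambda_j}{1+\delta}\Big)\le F(\lambda)+3\eta+\eta\log M.$$

If $\lambda\ge4\log(M/\eta)/d_{\min}^2$, take all $v_i=1$ in (2.2). At most one source letter is closer than $d_{\min}/2$ to any given point, so $h^*_{v,\lambda}\le1+\eta$ and $F(\lambda)\ge H(X)-\eta$. This proves (3.3).

Linear programming duality gives $\widehat R(D)=\sup_{\lambda\ge0}(\widehat F(\lambda)-\lambda D)$. Hence

$$\widehat R((1+\delta)D)\le\sup_{\lambda\ge0}\big(F(\lambda)-\lambda D\big)+\varepsilon\le R(D)+\varepsilon.$$

Algorithm 1 makes $\mathrm{poly}(\ell/\varepsilon)$ mode searches, on inputs of length $\mathrm{poly}(\ell/\varepsilon)$. Theorem 3.2 now follows from Theorem 3.4. For Theorem 3.1, apply the inequality $B^A\le A^Ae^B$ with $B=\log(M/\eta)$ and $A=O(\log M)$. It bounds $(\log(M/\eta))^{O(\log M)}$ by $M^{O(\log\log M)}/\eta$. ∎

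*Proof of Theorem 3.3.* For $\lambda>0$, let $\mathcal K=\{v\ge0:h^*_{v,\lambda}\le1\}$. This convex set lies between $[0,1/M]^M$ and $[0,1]^M$. We have

$$F(\lambda)=\max_{v\in\mathcal K}\sum_ip_i\log(v_i/p_i). \tag{3.4}$$

One inequality is (2.2). For the other, let $z^*$ minimize (2.1) over the closure of the attainable vectors $z$. Its first-order condition says that $v_i^*=p_i/z_i^*$ defines a point of $\mathcal K$, and this point attains equality.

Since $v_i^*\ge p_i$, we may replace the $i$th summand of (3.4) by its tangent at $p_i$ for $v_i<p_i$. The gradient at $v^*$ is unchanged, so the maximum is unchanged. The new objective is concave on $\mathbb R^M$, with partial derivatives in $[0,1]$.

We use [20, Theorem 4.3.13]: a convex function given by an evaluation oracle can be weakly minimized in oracle-polynomial time over a convex body given by a weak membership oracle and by inscribed and circumscribed balls. Here "weak" allows a tolerance, specified in binary, in both the objective and the distance to the boundary.

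By homogeneity, an approximation of $h^*_{v,\lambda}$ with small relative error decides weak membership in $\mathcal K$. Each query asks for $\mathrm{poly}(\ell+\log(1/\varepsilon))$ digits. Theorem 3.4 therefore evaluates $F(\lambda)$ within the stated time bound.

Finally, convexity of $R$ gives $R(D)=\max_\lambda(F(\lambda)-\lambda D)$ for $D>0$. Since $F\le\log M$, the maximum is attained in $[0,(\log M)/D]$. A one-dimensional search on this concave function needs polynomially many evaluations of $F$. ∎

## 4 Hardness Results and Discussions

ETH [21] asserts that, for some $c_0>0$, satisfiability of 3-CNF formulas in $m$ variables cannot be decided in deterministic time $O(2^{c_0m})$.

**Theorem 4.1.** Assume ETH. For every $\alpha\in(0,1)$ there is $c>0$ such that, with $\varepsilon=\exp(-(\log M)^\alpha)$, none of the following can be computed in time $M^{c\log\log M}\,\mathrm{poly}(\ell)$, even for $d\le\log M$:

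- $R(D)$ to within $\varepsilon$, for a given $D$;
- $D(R)$ to within a factor $1+\varepsilon$, for a given $R$;
- $F(1/2)$ to within $\varepsilon$.

In particular, the exponent in Theorem 3.1 cannot be replaced by $o(\log\log M)$.

We construct a source close to a standard Gaussian, and hide a formula in the small deviations of its moment generating function. These deviations are visible on the RD curve near zero rate. For scalar sources, the link between the slope at zero rate and the sub-Gaussian constant is noted in [22].

### 4.1 Encoding a formula

Take a 3-CNF formula in $m$ variables without repeated clauses, where $m$ is large. Set

$$b=\lfloor\tfrac\alpha3\log_2m\rfloor,\qquad n=2^b,\qquad d=\lceil m/b\rceil+1.$$

Then $n^2+n\log d=o(d^\alpha)$ and $3n+2\le\sqrt d$.

As in [23], we group the variables into blocks. There are $d-1$ blocks of $b$ variables, padded if necessary, and an assignment to a block is a number in $\{0,\dots,n-1\}$. For a literal $\sigma$, let $j(\sigma)$ be its block, and let $A_\sigma$ be the set of $n/2$ block values that make it true. With $t_j=nd\sin y_j$, define

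$$\psi(y)=t_d^2\Big(1-\sum_{\text{clauses }C}\ \prod_{\sigma\in C}\ \prod_{a\in A_\sigma}\big(2t_{j(\sigma)}-2a\big)^2\Big).$$

**Lemma 4.2.** We have $\psi(0)=0$. If the formula is unsatisfiable, then $\psi\le0$ on $\mathbb R^d$. If it is satisfiable, then $\psi(y^\circ)=1$ for some $|y^\circ|\le1$.

*Proof.* The first claim is clear. For the second, round each $t_j$ with $j<d$ to a nearest element of $\{0,\dots,n-1\}$. The resulting assignment violates some clause, and every factor belonging to that clause is at least $1$.

For the third, let $t_1,\dots,t_{d-1}$ encode a satisfying assignment and take $t_d=1$. Every clause product vanishes. These values are attained with $|y_j|\le\arcsin(1/d)$, so $|y|\le1$. ∎

Write $\psi(y)=\sum_\omega c_\omega e^{\mathrm i\langle\omega,y\rangle}$, where $\omega\in\mathbb Z^d$ and $|\omega|\le3n+2$. Each clause term involves at most four coordinates, so the coefficients can be computed in polynomial time. The sum of their moduli is at most $(nd)^2(1+(2m)^3(4nd)^{3n})$. We may therefore choose a rational $\gamma=\exp(-O(n^2+n\log d))$, with $0<\gamma\le1$, such that $\gamma\sum_\omega|c_\omega|e^{|\omega|^2/2}\le1/2$. Put

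$$f(x)=1+\gamma\sum_\omega c_\omega e^{|\omega|^2/2}e^{\mathrm i\langle\omega,x\rangle}.$$

Then $1/2\le f\le3/2$. With $\varphi$ the standard Gaussian density, $f*\varphi=1+\gamma\psi$.

### 4.2 Constructing the source

A product grid fine enough to resolve $f$ would have too many points. We use a rank-one lattice rule instead, a classical device in numerical integration [24].

**Lemma 4.3.** In time $2^{O(d)}$, one can construct a rational source with $3^d\le M\le2^{O(d)}$ and $|X|^2\le16d$ such that $\Gamma(y):=\mathbb Ee^{\langle X,y\rangle-|y|^2/2}$ satisfies

$$\Gamma(y)\le1+\gamma\psi(y)+O(e^{-d})\quad\text{for all }y,$$

$$\Gamma(y)\ge1+\gamma\psi(y)-O(e^{-d})\quad\text{for }|y|\le1.$$

*Proof.* Since $\sum_{j\in\mathbb Z}e^{-j^2}<2$, at most $(2e)^d$ vectors $u\in\mathbb Z^d$ have $|u|^2\le d$. Take a prime $P$ with $6^d<P\le2\cdot6^d$. Choose $w\in\{0,\dots,P-1\}^d$ such that $\langle u,w\rangle\not\equiv0\pmod P$ for all nonzero such $u$. This can be done one coordinate at a time, because each $u$ whose last nonzero entry is the $j$th excludes one value of $w_j$. Let

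$$\mathcal L=\bigcup_{j=0}^{P-1}\big(\mathbb Z^d+jw/P\big).$$

Poisson summation on each coset, followed by averaging over $j$, gives

$$\Big|\frac1P\sum_{x\in\mathcal L}\varphi(x-y)e^{\mathrm i\langle\omega,x\rangle}-e^{-|\omega|^2/2}e^{\mathrm i\langle\omega,y\rangle}\Big|\le\sum_{\substack{u\in\mathbb Z^d\\|u|^2>d}}e^{-|\omega-2\pi u|^2/2}.$$

For $|\omega|\le\sqrt d$, each term on the right has $|\omega-2\pi u|\ge5|u|$. The sum is therefore at most $e^{-11d}2^d$. Applying this to each term of $f$ yields, uniformly in $y$,

$$\frac1P\sum_{x\in\mathcal L}f(x)\varphi(x-y)=1+\gamma\psi(y)+O(e^{-d}). \tag{4.1}$$

The source letters are the points of $\mathcal L$ with $|x|^2\le16d$. They include $\{-1,0,1\}^d$. Since $\sum_{j\in\mathbb Z}e^{-(j+s)^2/4}\le1+2\sqrt\pi<5$ for every real $s$, there are at most $P(5e^4)^d$ of them. They can be enumerated coordinate by coordinate in each coset.

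Discarding the other points only decreases the sum in (4.1). If $|y|\le1$, the discarded points have $|x-y|\ge3\sqrt d$, so the decrease is at most

$$\tfrac32e^{-9d/4}\big(5/\sqrt{2\pi}\big)^d=O(e^{-d}).$$

In particular, taking $y=0$ shows that the weights $f(x)\varphi(x)/P$ of the letters sum to $1+O(e^{-d})$. Each weight is at least $2^{-O(d)}$. Rounding them to $O(d)$ binary places and normalizing gives probabilities that differ from these weights by factors $1+O(e^{-d})$. Since $\varphi(x)e^{\langle x,y\rangle-|y|^2/2}=\varphi(x-y)$, the lemma follows. ∎

### 4.3 The gap in the RD and DR functions

*Proof of Theorem 4.1.* For the source of Lemma 4.3, put $D_0=\mathbb E|X|^2\le16d$, and set

$$g=\gamma^2/80,\qquad\xi=g^2/(8d).$$

By (2.1),

$$F(1/2)=\frac{D_0}2-\sup_\nu\ \mathbb E\log\int e^{\langle X,y\rangle-|y|^2/2}\nu(dy).$$

Suppose that the formula is unsatisfiable. Jensen's inequality bounds the supremum by $\log\sup_y\Gamma(y)\le O(e^{-d})$. Thus

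$$F(1/2)\ge D_0/2-O(e^{-d}).$$

Every channel has rate plus half its distortion at least $F(1/2)$. Consequently,

$$R(D_0-2g)\ge g-O(e^{-d}),\qquad D(g-\xi)\ge D_0-2g+2\xi-O(e^{-d}). \tag{4.2}$$

Suppose now that the formula is satisfiable, and let $U=e^{\langle X,y^\circ\rangle-|y^\circ|^2/2}$. For large $d$,

$$\mathbb EU\ge1+\gamma/2,\qquad\mathbb EU^2=e^{|y^\circ|^2}\Gamma(2y^\circ)\le2e,$$

so $\mathbb E(U-1)^2\le5$. Take $\nu=(1-\kappa)\mathbf 1_0+\kappa\mathbf 1_{y^\circ}$ with $\kappa=\gamma/20$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$,

$$\mathbb E\log\big(1+\kappa(U-1)\big)\ge\kappa\gamma/2-5\kappa^2=g.$$

Hence $F(1/2)\le D_0/2-g$. More precisely, the Gibbs channel of $\nu$ has rate $I_1$ and distortion $D_1$ with $I_1+D_1/2\le D_0/2-g$. In particular $D_0-D_1\ge2g$. Instances with $D_0<2g$ can thus be rejected without any query.

Mix this channel, with weight $\theta=2g/(D_0-D_1)$, and the channel $Y=0$. The distortion is $D_0-2g$, and the rate is at most $\theta I_1\le g-\theta g\le g-\xi$. Therefore

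$$R(D_0-2g)\le g-\xi,\qquad D(g-\xi)\le D_0-2g. \tag{4.3}$$

We have $\xi=\exp(-o(d^\alpha))$, whereas $\log M\ge d$ gives $\varepsilon\le\exp(-d^\alpha)$. Also $D(R)\le16d$ for every $R\ge0$. By (4.2), (4.3) and the two bounds on $F(1/2)$, each of the three approximations decides satisfiability.

The reduction takes time $2^{O(d)}=2^{o(m)}$, and

$$M^{c\log\log M}=2^{O(cd\log d)}=2^{O(cm/\alpha)}.$$

For sufficiently small $c$, this contradicts ETH. The last assertion of the theorem follows because $1/\varepsilon\le M$. ∎

### 4.4 Discussions

**Relation to the CBA algorithm.** For $\delta=0$, the letters generated by Algorithm 1 form an alphabet of size $N=\mathrm{poly}(\ell/\varepsilon)$. The RD function restricted to this alphabet lies between $R$ and $\widehat R$. The alphabet can therefore replace the grid in the CBA algorithm, for all targets at once, with a loss of at most $\varepsilon$ in rate.

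**Mixture estimation.** Let $p$ be the empirical distribution of a sample. By (2.1), the maximal average log-likelihood over all Gaussian location mixtures with identity covariance is $-F(1/2)-\frac d2\log2\pi$; see also [5, 16]. Lemma 3.11 and Theorem 3.4 give a mixing distribution within $\varepsilon$ of this maximum in time $M^{O(\log\log M)}\,\mathrm{poly}(\ell/\varepsilon)$. The probabilities in Lemma 4.3 have a common denominator $2^{O(d)}$, so the hard source is the empirical distribution of $2^{O(d)}$ observations. Under ETH, the order of the exponent is thus optimal in terms of the sample size as well.

**Limitations.** The constants in our exponents are large. We have not implemented the algorithm and do not claim that it is practical. The upper and lower bounds match for accuracies between $1/\mathrm{poly}(M)$ and $\exp(-(\log M)^\alpha)$. We do not know whether a fixed additive accuracy in rate can be reached in polynomial time, or whether the exponent $\log(1/\delta)$ in Theorem 3.2 is optimal.

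## 5 Conclusion

We have studied the RD and DR functions of an $M$-letter source under squared error, with unrestricted reproduction in any dimension. Up to polynomial factors in the input length and the inverse accuracy, the RD curve can be computed in time $M^{O(\log\log M)}$, and the order of this exponent is optimal under ETH. A fixed relative tolerance in distortion reduces the time to polynomial. The upper bounds follow from the variance and sub-Gaussian estimates at the global mode of a Gaussian mixture. It would be useful to know whether the same estimates can guide practical particle methods, and which other distortion measures admit them.
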